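\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{times}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator{\poly}{poly}
\newcommand{\opn}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1\vert\kern-0.25ex\vert\kern-0.25ex\vert}}
\newcommand{\row}[1]{\|#1\|_{\mathrm{row}}}
\newcommand{\tO}{\widetilde O}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{The Group-Fused Graphical Lasso after Screening: Approximating Sparse, Well-Conditioned Problems in Time Nearly Linear in the Dimension}
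\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of computing the graphical lasso and its group-fused extension, which estimates changepoints and graphs jointly from $N$ sample covariance matrices of dimension $p$. Standard solvers pay order $p^3$ per iteration, and classical screening helps only when the thresholded covariance graph falls into small components. We remove the need for such a decomposition. Suppose that this graph has maximum degree $d$, and that the solutions for all inputs within $\delta$ of the data have eigenvalues in $[1,\kappa]$. After screening, a randomised algorithm then attains entrywise backward error $\delta$ in $p\cdot\poly(d,N,\kappa,1/\delta)$ operations, up to logarithmic factors. For the ordinary graphical lasso no degree bound is needed. Under similar sparsity and conditioning assumptions, a deterministic algorithm has cost nearly quadratic in $p$ and polylogarithmic in the accuracy. Under the $k$-cycle hypothesis, this second exponent is optimal.
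\end{abstract}

\section{Introduction}

\subsection{Motivation}

Networks of genes, brain regions and financial assets are often large, and their structure changes over time. A basic model takes independent $p$-dimensional observations
\begin{equation}\label{eq:model}
X^{(u)}\sim\mathcal N(0,\Sigma_0^{(k)})\;,\qquad \tau_{k-1}\le u<\tau_k\;,\quad k=1,\ldots,K+1\;,
\end{equation}
where $\tau_0=1$, $\tau_{K+1}=T+1$, and the precision matrices $\Theta_0^{(k)}=(\Sigma_0^{(k)})^{-1}$ are sparse. The Group-Fused Graphical Lasso (GFGL) of \citet{GN17} estimates the graphs and the changepoints through one convex programme. With a single covariance matrix it is the graphical lasso \citep{BEA08,FHT08}.

A graph of bounded degree has $O(p)$ parameters and can be learned from $O(\log p)$ observations. Yet the usual algorithms factorise a $p\times p$ matrix at every step. \citet[Section 2.3]{GR17}, in their study of GFGL, point to this cubic cost. They ask whether screening the covariance beforehand could reduce it, for instance by splitting the problem into independent pieces.

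A connected network cannot be split. Worse, the gradient of the likelihood involves the inverse of the current estimate, which is generally dense, so that merely writing it down takes $p^2$ operations. We show that a single screening pass can nevertheless reduce the remaining work to nearly linear in $p$.

\subsection{Literature Review}

\citet{WFS11} and \citet{MH12} proved that the graphical lasso solution has the same connected components as the thresholded sample covariance. Versions for several graphs are due to \citet{DWW14}, \citet{YLSWY15} and \citet{TYPX15}. All leave a dense problem on the largest component. The closest result to ours is that of \citet{ZFS18}, which builds on \citet{FS19}. They obtain a cost linear in $p$ after thresholding, under two restrictions. Thresholding must already give the support of the solution, and that support must admit a sparse Cholesky factorisation. The second restriction excludes expanders, and so typical random regular graphs.

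Among general solvers, proximal gradient descent converges linearly at a cubic cost per step \citep{RRGWM12}. The fused solvers of \citet{HPBL17} and \citet{ZZST19} also use dense factorisations. \citet{HSDRP13} compute columns of the inverse by conjugate gradients, and \citet{BESS19} use sparse factorisations and approximate inverses. These two methods handle very large instances, but their cost depends on the sparsity, conditioning or fill-in of the intermediate iterates. \citet{AMC15} estimate the gradient by Monte Carlo, using a Cholesky factor. Other work changes the estimator \citep{FG23,LPPT24}. We know of no earlier subquadratic bound on the work after screening that covers general bounded-degree graphs, even for well-conditioned solutions.

Several of our tools are borrowed. Stopping at statistical precision follows \citet{ANW12}. The fixed-point equation is a normal map in the sense of \citet{Rob92}. Thresholding iterates to keep them sparse is familiar from adaptive wavelet methods \citep{CDD01}. Large entries of an implicit matrix are found by the sketches of \citet{CCF02} and \citet{CM05}, which \citet{Pagh13} applied to matrix products. Our lower bound reads cycle counts from a spectral sum, as \citet{MNSUW18} did for triangles.

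\subsection{Paper Contribution}

We consider problems whose screened graph has small degree and whose solution is well-conditioned. With the other parameters held fixed, the dependence on $p$ after screening is as follows, up to logarithmic factors.
\begin{enumerate}
\item If the cost may be polynomial in the inverse accuracy, it is linear in $p$ (Theorem \ref{thm:linear}). If good conditioning persists under small perturbations of the input, the accuracy is an \emph{entrywise backward error}. For the graphical lasso the output is then the exact solution for a covariance matrix that differs from the given one by at most $\delta$ in each entry, and the degree condition can be dropped (Theorem \ref{thm:static}).
\item If the cost must be polylogarithmic in the inverse accuracy, it is at most quadratic in $p$ (Theorem \ref{thm:exact}). Under the $k$-cycle hypothesis the exponent 2 cannot be lowered (Theorem \ref{thm:lower}).
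\end{enumerate}
Nothing is assumed about components, treewidth or incoherence, and the solution may contain edges that the screen discarded. Under incoherence and signal conditions, the fast algorithm recovers the changepoints and graphs of (\ref{eq:model}) without knowing $K$ (Theorem \ref{thm:stat}).

The main difficulty is a mismatch of norms. The natural iteration contracts in Frobenius norm, but in nearly linear time we can evaluate it only up to an entrywise error $\gamma$. In Frobenius norm that error may be $p\gamma$. We resolve this by thresholding the \emph{differences} between successive evaluations (Lemma \ref{lem:increments}). The contraction survives, and everything discarded accumulates in the backward error.

We apply GFGL to covariance matrices of short windows, as in \citet{HPBL17}. The theorems also cover windows of one observation, the form used by \citet{GR17}. There the screen typically leaves a dense graph, and our bounds give no saving.

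\subsection{Notation}

Capital letters usually denote $N$-tuples $Y=(Y^{(1)},\ldots,Y^{(N)})$ of symmetric $p\times p$ matrices, $p\ge2$. The norms $\|Y\|_1$, $\|Y\|_F$ and $\|Y\|_\infty$ run over all entries. For a matrix, $\opn{\cdot}_2$ is the spectral norm and $\opn{\cdot}_\infty$ is the largest absolute row sum. The \emph{envelope} and the \emph{row norm} of $Y$ are
\[
\env(Y)_{ij}=\max_t|Y^{(t)}_{ij}|\;,\qquad \row{Y}=\max_i\Big\{\sum_j\env(Y)_{ij}^2\Big\}^{1/2}\;.
\]
The support of $Y$ is that of its envelope. Scalar functions act on each matrix through its eigenvalues. The exception is $\soft_a(x)=\mathrm{sign}(x)(|x|-a)_+$, which acts entrywise.

Costs count arithmetic operations, and reading one entry of the input costs one operation. The symbol $\tO$ hides a polynomial in the logarithms of $p$, $N$, $\kappa$, $1+\lambda_2$, $1/\lambda_1$ and the inverse tolerances.

\section{Estimator Formulation and Computation}

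\subsection{The Estimator and its Screened Graph}

Split the $T=Nn$ observations into $N$ consecutive windows of length $n$. Let $S^{(t)}$ be the average of $X^{(u)}X^{(u)\top}$ over window $t$.

\begin{definition}[GFGL]
For $\lambda_1>0$ and $\lambda_2\ge0$, the estimator is
\begin{align}
\hat\Theta(S)&=\argmin_{\Theta^{(t)}\succ0}\;\sum_{t=1}^N\{-\log\det\Theta^{(t)}+\tr(S^{(t)}\Theta^{(t)})\}+r(\Theta)\;,\label{eq:gfgl}\\
r(\Theta)&=\lambda_1\sum_{t=1}^N\sum_{i\ne j}|\Theta^{(t)}_{ij}|+\lambda_2\sum_{t=2}^N\|\Theta^{(t)}-\Theta^{(t-1)}\|_F\;.\nonumber
\end{align}
\end{definition}

Up to scaling, this is the objective of \citet{GR17} with changepoints restricted to the window boundaries. We use the same definition for any symmetric input for which a minimiser exists. It is then unique.

\begin{definition}[Screened graph]
The graph $\G(a)$ joins $i\ne j$ when $\env(S)_{ij}>a$. Its maximum degree is $d(a)$. To \emph{screen at level $a$} is to list its edges.
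\end{definition}

Multiplying $S,\lambda_1,\lambda_2$ by a constant divides the solution by that constant. Throughout, we work in units in which $\|S\|_\infty\le1$ and $\lambda_1\le1$. The algorithms receive a number $\kappa\ge1$, and the solution is sought with eigenvalues in $[1,\kappa]$.

\subsection{Optimality Conditions}

We first modify the logarithm outside $[1,\kappa]$, so that the iterates need not be positive definite. Let $\chi:\mathbb R\to[0,1]$ be a continuous cutoff, specified in Lemma \ref{lem:poly}, which equals $1$ on $[1,\kappa]$ and vanishes outside $[1/2,\kappa+1/2]$. Put $\mu=1/(4\kappa^2)$, and define $f$ by
\[
f''(x)=\mu+\chi(x)(x^{-2}-\mu)\;,\qquad f'(1)=-1\;,\quad f(1)=0\;.
\]
Then $f=-\log$ on $[1,\kappa]$, and $\mu\le f''\le4$ on $\mathbb R$. The function $g(x)=\mu x-f'(x)$ is non-increasing, has $g(1)=1+\mu$, and varies by at most $1$ on each side of $1$. Hence $0\le g\le3$.

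Let $\Theta_f(S)$ minimise (\ref{eq:gfgl}) over all symmetric tuples when $-\log\det$ is replaced by $\tr f$. This objective is $\mu$-strongly convex, so $\Theta_f(S)$ exists for every input. Write $\prox_{ar}(Y)=\argmin_\Theta\{\frac12\|\Theta-Y\|_F^2+ar(\Theta)\}$, put $q=1-1/(16\kappa^2)$, and define
\[
\Theta[U]=\prox_{r/4}(U-S/4)\;,\qquad \F(U)=q\,\Theta[U]+\tfrac14g(\Theta[U])\;.
\]

\begin{proposition}\label{prop:opt}
\begin{enumerate}
\item[(i)] The maps $\F$ and $\Theta\mapsto q\Theta+g(\Theta)/4$ are $q$-Lipschitz in Frobenius norm, and $\|\F(0)\|_F\le pN$.
\item[(ii)] For every $U$ we have $\Theta[U]=\Theta_f(S+E)$, where $E=4\{\F(U)-U\}$.
\item[(iii)] For any input $S'$, if either $\hat\Theta(S')$ or $\Theta_f(S')$ has all its eigenvalues in $[1,\kappa]$, the two coincide.
\end{enumerate}
\end{proposition}

The task is therefore to find a sparse $U$ for which $\|\F(U)-U\|_\infty$ is small.

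\subsection{Numerical Optimisation}

\begin{algo}\label{alg}
The inputs are $S,\lambda_1,\lambda_2,\kappa$, the edges of $\G(\lambda_1)$, and tolerances $\delta,\epsilon\in(0,1)$. Set
\[
L=\lceil16\kappa^2\log(8pN/\delta)\rceil\;,\qquad\gamma=\delta/(16L+8)\;,\qquad U_0=A_{-1}=0\;.
\]
For $k=0,\ldots,L-1$:
\begin{enumerate}
\item Compute a sparse $\tilde\Theta_k$ with $\|\tilde\Theta_k-\Theta[U_k]\|_F\le\gamma/2$ (Lemma \ref{lem:prox}).
\item Compute a sparse $G_k$ with $\|G_k-g(\tilde\Theta_k)\|_\infty\le2\gamma$, by sketching a polynomial in each $\tilde\Theta_k^{(t)}$ (Lemmas \ref{lem:poly} and \ref{lem:sketch}).
\item Set $A_k=q\tilde\Theta_k+G_k/4$ and $U_{k+1}=U_k+\soft_{2\gamma}(A_k-A_{k-1})$.
\end{enumerate}
Return $\Theta[U_L]$, computed to Frobenius accuracy $\epsilon$.
\end{algo}

The algorithm stores only sparse matrices and sketches, and performs no $p\times p$ factorisation. Step 2 discovers any edges that are needed but were removed by the screen.

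\section{Theoretical Properties}

\subsection{Nearly Linear Time}

We use two forms of conditioning.

\begin{assumption}[Well-conditioned solution]\label{ass:cond}
The solution $\hat\Theta(S)$ exists and has all its eigenvalues in $[1,\kappa]$.
\end{assumption}

\begin{assumption}[Stable conditioning at radius $\delta$]\label{ass:stable}
The same holds for $\hat\Theta(S+E)$ whenever $\|E\|_\infty\le\delta$.
\end{assumption}

\begin{theorem}[GFGL after screening]\label{thm:linear}
Let $\delta,\epsilon\in(0,1)$ and $\lambda_2\ge0$. Each statement holds with probability at least $1-1/p$.
\begin{enumerate}
\item[(a)] Under Assumption \ref{ass:stable}, Algorithm \ref{alg} returns $\tilde\Theta$ such that
\[
\|\tilde\Theta-\hat\Theta(S+E)\|_F\le\epsilon\quad\text{for some $E$ with }\|E\|_\infty\le\delta\;.
\]
It uses $\tO\big(p\,(\kappa N)^{O(1)}\{d(\lambda_1)+\delta^{-2}\}^3\big)$ operations. The tolerance $\epsilon$ enters only through logarithms.
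\item[(b)] Under Assumption \ref{ass:cond} alone, Algorithm \ref{alg} with suitable tolerances returns $\tilde\Theta$ such that $\|\tilde\Theta-\hat\Theta(S)\|_F\le\epsilon\|\hat\Theta(S)\|_F$. It uses $\tO(p)\cdot\poly\{\kappa,N,d(\lambda_1/2),1/\lambda_1,1/\epsilon\}$ operations.
\end{enumerate}
\end{theorem}

\begin{theorem}[Graphical lasso after screening]\label{thm:static}
Let $N=1$ and let Assumption \ref{ass:stable} hold with $\delta\in(0,1)$. After screening at level $\lambda_1+\delta/2$, one can compute in $\tO(p\,\kappa^{O(1)}\delta^{-5})$ operations a matrix which, with probability at least $1-1/p$, equals $\hat\Theta(S+E)$ exactly for some $\|E\|_\infty\le\delta$.
\end{theorem}

\begin{proof}
Both results follow from a guarantee for $\Theta_f$ that holds without any conditioning assumption. See Appendix \ref{app:linear}.
\end{proof}

Any guarantee for the graphical lasso that uses its input only through $\|S-\Sigma_0\|_\infty$ passes to the output of Theorem \ref{thm:static}, with that quantity increased by $\delta$. This includes exact support recovery. A tolerance $\delta\asymp n^{-1/2}$ is below the usual bound on the sampling error. For bounded $\kappa$ it costs $\tO(pn^{5/2})$. Up to logarithms, this is less than the $p^2n$ operations needed to form $S$ directly whenever $n\le p^{2/3}$.

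For $N=1$, Assumption \ref{ass:stable} holds in the usual incoherent setting; see the result quoted in Appendix \ref{app:stat}. The next criterion allows any number of windows, any graph topology and any amount of fusion.

\begin{proposition}\label{prop:dom}
Before normalising, suppose that $\lambda_1\le1/12$ and $\|S-B\|_\infty\le\lambda_1/2$, where $\opn{\env(B-I)}_\infty\le1/12$. For every $\lambda_2\ge0$ and $\|E\|_\infty\le\lambda_1/2$, the solution $\hat\Theta(S+E)$ exists and has eigenvalues in $[3/4,5/4]$.
\end{proposition}

\subsection{High Precision}

\begin{theorem}[Nearly quadratic time]\label{thm:exact}
Under Assumption \ref{ass:cond}, for any $\epsilon\in(0,1)$, a deterministic algorithm computes $\tilde\Theta$ with $\|\tilde\Theta-\hat\Theta(S)\|_F\le\epsilon$ in
\[
\tO\big(p^2\,(\kappa N)^{O(1)}\{d(\lambda_1/2)+\lambda_1^{-2}\}^2\big)
\]
operations, screening included. The tolerance $\epsilon$ enters only through logarithms.
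\end{theorem}

The \emph{$k$-cycle hypothesis} \citep{AHRVW19,LV20} is the following unproved conjecture. For every $c>0$ there is an integer $k$ such that no randomised algorithm decides, in time $O(m^{2-c})$, whether a directed graph with $m$ edges has a cycle of length $k$.

\begin{theorem}[Optimality of the exponent]\label{thm:lower}
Assume the $k$-cycle hypothesis, and fix $c\in(0,1)$. No randomised algorithm computes $\hat\Theta(S)$ to entrywise accuracy $\epsilon$ in time $p^{2-c}\poly\{\log(p/\epsilon)\}$. This holds even when $N=1$, $\lambda_1=1/20$, Assumption \ref{ass:cond} holds with $\kappa=3$, and $S$ is positive definite with at most five non-zero entries per row, supplied as a list of $O(\log(p/\epsilon))$-bit numbers.
\end{theorem}

\begin{proof}
For the upper bound we show that the plain iteration of $\F$ keeps $\Theta[U]$ sparse. For the lower bound we run a solver in reverse to obtain the diagonal of the inverse of a sparse matrix, which encodes cycle counts. See Appendix \ref{app:exact}.
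\end{proof}

\subsection{Changepoint and Graph Recovery}

We now return to model (\ref{eq:model}). The following conditions concern only the true parameters.

\begin{assumption}[Incoherence and signal strength]\label{ass:stat}
Each $\Theta_0=\Theta_0^{(k)}$ has eigenvalues in $[2,\kappa-1]$ and at most $d_0$ non-zero entries per row, each of modulus at least $\theta$. With $\mathcal M$ its support and $\Gamma=\Sigma_0\otimes\Sigma_0$,
\[
\opn{\Gamma_{\mathcal M^c\mathcal M}(\Gamma_{\mathcal M\mathcal M})^{-1}}_\infty\le1-\alpha\;,\quad
\opn{(\Gamma_{\mathcal M\mathcal M})^{-1}}_\infty\le K_0\;,\quad\opn{\Sigma_0}_\infty\le K_0\;,
\]
where $\alpha\in(0,1]$. Consecutive precision matrices differ by at least $\theta$ in some entry. Every block has length at least $4n$.
\end{assumption}

Call a window $1<t<N$ \emph{flagged} if $\|\tilde\Theta^{(t+1)}-\tilde\Theta^{(t-1)}\|_\infty>\theta/2$.

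\begin{theorem}[Recovery]\label{thm:stat}
Let Assumption \ref{ass:stat} hold. There are $c,C>0$, depending only on $\alpha$ and $K_0$, with the following property. Suppose that
\[
\lambda_1\le c\min\{\theta,1/d_0\}\;,\qquad\lambda_2\le\alpha\lambda_1/64\;,\qquad n\ge C\lambda_1^{-2}\log(pN)\;.
\]
Run Algorithm \ref{alg} with $\delta=\alpha\lambda_1/32$ and $\epsilon=\lambda_1$. With probability at least $1-2/p$:
\begin{enumerate}
\item[(i)] The flagged windows form exactly $K$ maximal runs. The $k$th run has at most three windows and contains $\tau_k$.
\item[(ii)] Every block contains an unflagged window. On each such window, thresholding $\tilde\Theta^{(t)}$ at $\theta/2$ gives the signed graph of the block.
\item[(iii)] The cost after screening is $\tO(p)\cdot\poly\{\kappa,N,1/(\alpha\lambda_1)\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The statistical input is the static analysis of \citet{RWRY11}, which applies because our error is entrywise and backward. See Appendix \ref{app:stat}.
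\end{proof}

\section{Discussion}

\subsection{A note on the cost of screening}

At fixed accuracy, and under our assumptions, screening is the only step whose cost is not nearly linear in $p$. Some such step is unavoidable. For $N=1$ the solution is diagonal exactly when $\G(\lambda_1)$ is empty, so a solver given $S$ as an array must in general read order $p^2$ entries. Given the observations instead, screening is a search for correlated pairs. This has subquadratic algorithms when large correlations are well separated from the rest \citep{Val15}. Theorem \ref{thm:static} carries any such improvement over to the graphical lasso, since each further entry of $S$ that it reads can be computed in $O(n)$ operations.

\subsection{Dependence on the other parameters}

We have concentrated on the exponent of $p$. The factor $(\kappa N)^{O(1)}$ obtained in the proofs is at most $\kappa^{20}N^5$, and we make no claim about practical running times. Hubs and strong common factors can make $\kappa$ a power of $p$, and the bounds are then uninformative. We leave open whether such problems, or GFGL with windows of a single observation, can be solved in nearly quadratic time.

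\appendix

\section{Optimality Conditions and Subroutines}

\subsection{Proof of Proposition \ref{prop:opt}}

Put $\psi(x)=x-f'(x)/4=qx+g(x)/4$, so that $0\le\psi'\le q$. If symmetric matrices $A$ and $B$ have eigenpairs $(a_i,u_i)$ and $(b_j,v_j)$, then
\[
\|\psi(A)-\psi(B)\|_F^2=\sum_{i,j}\{\psi(a_i)-\psi(b_j)\}^2(u_i^\top v_j)^2\le q^2\|A-B\|_F^2\;.
\]
The map $\prox_{r/4}$ is non-expansive and fixes $0$. This gives the Lipschitz bound for $\F$, and also $\|\F(0)\|_F\le\|S\|_F/4+\frac34\sqrt{pN}\le pN$.

For (ii), let $\Theta=\Theta[U]$. Then $4(U-\Theta)-S\in\partial r(\Theta)$. Substituting $4\Theta=4\F(U)+f'(\Theta)$ gives
\begin{equation}\label{eq:kkt}
0\in f'(\Theta)+S+E+\partial r(\Theta)\;,
\end{equation}
which characterises $\Theta_f(S+E)$. For (iii), note that $f'(\Theta)=-\Theta^{-1}$ when the eigenvalues lie in $[1,\kappa]$. The two convex problems have the same optimality condition at such a point. \qed

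\subsection{The proximal step}

\begin{lemma}[Envelope bound]\label{lem:env}
Let $a>0$. Put $c_{ij}=a\lambda_1$ for $i\ne j$, and $c_{ii}=0$. Then
\[
\env(\prox_{ar}Y)_{ij}\le(\env(Y)_{ij}-c_{ij})_+\;.
\]
\end{lemma}

\begin{proof}
Call the right-hand side $b$. In every window, clip the entries $(i,j)$ and $(j,i)$ of $\prox_{ar}Y$ to $[-b,b]$. Clipping is 1-Lipschitz, so the fusion term does not increase. Each function $x\mapsto\frac12(x-Y^{(t)}_{ij})^2+c_{ij}|x|$ is strictly convex with its minimum in $[-b,b]$. If any entry moved, the objective would strictly decrease, which is impossible.
\end{proof}

Call $(i,j)$ \emph{active} for $U$ if $i=j$ or $\env(U-S/4)_{ij}>\lambda_1/4$. By Lemma \ref{lem:env}, $\Theta[U]$ is supported on the active positions. Let $S^\circ$ be $S$ with its off-diagonal entries soft-thresholded at $\lambda_1$, and put $\sigma=\row{S^\circ}$. The lemma also gives
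\begin{equation}\label{eq:rowprox}
\row{\Theta[U]}\le\row{U}+\sigma\;,\qquad\sigma\le\sqrt{d(\lambda_1)+1}\;.
\end{equation}
Since $0\le g\le3$, every row of $g(\Theta^{(t)})$ has Euclidean norm at most $3$. Therefore
\begin{equation}\label{eq:rowF}
\row{\F(U)}\le q\row{\Theta[U]}+\sqrt N\;.
\end{equation}

\begin{lemma}\label{lem:prox}
Suppose that the $M$ active positions are listed. A tuple supported on them, and within Frobenius distance $\epsilon$ of $\Theta[U]$, can be computed deterministically in $\tO(MN^4\log(2+\|U\|_F))$ operations. If $N=1$ or $\lambda_2=0$, the computation is exact.
\end{lemma}

\begin{proof}
In the two special cases the map is a soft threshold. Otherwise we use the standard reweighting of Euclidean norms; see for example \citet{CMMP13}. Let $y$ be the restriction of $U-S/4$ to the active positions. Let $J(x)$ be the proximal objective on those positions, with minimiser $x^*$. Note that $\|x^*\|_F\le\|y\|_F$. Put $\nu=\lambda_2/4$ and $w_0=\min\{1,\epsilon^2/(4\nu N)\}$.

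For $w\in[w_0,w_0+2\|y\|_F+1]^{N-1}$, define $J(x,w)$ by replacing each fusion term with
\[
\frac\nu2\big\{\|x^{(t)}-x^{(t-1)}\|_F^2/w_t+w_t\big\}\;.
\]
This function is jointly convex and is at least $J(x)$. Hence $\Phi(w)=\min_xJ(x,w)$ is convex. The choice $w_t=w_0+\|x^{*(t)}-x^{*(t-1)}\|_F$ shows that $\min\Phi\le J(x^*)+\epsilon^2/8$.

For fixed $w$ the minimisation separates over positions. Each position $e$ is solved by the recursion
\[
V_t(z)=\tfrac12(z-y_e^{(t)})^2+c_e|z|+\min_{z'}\Big\{V_{t-1}(z')+\frac{\nu}{2w_t}(z-z')^2\Big\}\;,
\]
where the last term is absent for $t=1$. The graph of $\partial V_t$ is a polygonal curve. The minimisation shears this curve, and adding $c_e|z|$ creates at most two vertices. Thus the minimiser $x(w)$, the value $\Phi(w)$ and the gradient $\nabla\Phi(w)$ cost $O(MN^2)$ operations.

On the box we have $0\le\Phi\le\frac12\|y\|_F^2+\nu N(\|y\|_F+1)$. The ellipsoid method \citep{GLS88} therefore finds $w$ with $\Phi(w)\le\min\Phi+\epsilon^2/4$ using $\tO(N^2\log(2+\|y\|_F))$ evaluations. Then $J(x(w))\le J(x^*)+\epsilon^2/2$. As $J$ is 1-strongly convex, $\|x(w)-x^*\|_F\le\epsilon$.
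\end{proof}

\subsection{The gradient step}

\begin{lemma}[Polynomial approximation]\label{lem:poly}
Given $\Lambda\ge1$ and $\gamma\in(0,1)$, the cutoff $\chi$ can be chosen so that some polynomial $P$ of degree $O(\Lambda\log(2\Lambda/\gamma))$ satisfies $|P-g|\le\gamma$ on $[-\Lambda,\Lambda]$. Its coefficients cost $\Lambda^2\poly\{\log(2\kappa\Lambda/\gamma)\}$ operations.
\end{lemma}

\begin{proof}
Let $\chi$ be the indicator of $[3/4,\kappa+1/4]$ convolved with $j\ge2$ uniform densities on $[-1/(4j),1/(4j)]$. For $i<j$ we have $|\chi^{(i)}|\le(4j)^i$. On the support of $\chi$, the $i$th derivative of $x^{-2}-\mu$ is bounded by $4(2j)^i$. Leibniz's rule gives $|g^{(j)}|\le4(6j)^{j-1}$.

Jackson's theorem \citep[Chapter 4]{Che66} bounds the error of the best approximation of degree $s\ge j$ on $[-\Lambda,\Lambda]$ by
\[
(\pi\Lambda/2)^j\sup|g^{(j)}|\,/\,(s-j+2)^j\;.
\]
For $s=\lceil40\Lambda j\rceil$ this is at most $4^{-j}$. Interpolation at the Chebyshev points loses a factor $O(\log s)$, so $j=O(\log(2\Lambda/\gamma))$ suffices. Finally, $\chi$ is a spline with $O(j)$ pieces of degree $j$. Hence $g$ has a piecewise closed form, which gives the cost of the interpolation.
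\end{proof}

The next lemma is a form of CountSketch with bitwise decoding. We include the proof for completeness.

\begin{lemma}[Large entries from matrix--vector products]\label{lem:sketch}
Let $B$ be a symmetric matrix with $\opn{B}_2\le4$, and let $\gamma,\beta\in(0,1)$. With probability at least $1-\beta$, one can find a symmetric $\tilde B$ with $\|\tilde B-B\|_\infty\le\gamma$ and at most $64\gamma^{-2}$ non-zero entries per row. This takes $\tO(\gamma^{-2})$ products of $B$ with a vector and $\tO(p\gamma^{-2})$ further operations. The logarithmic factors include $\log(1/\beta)$.
\end{lemma}

\begin{proof}
Label the columns by $b=\lceil\log_2p\rceil$ bits. Independently give each column $j$ a uniform sign $\xi_j$ and a uniform bucket $h(j)$, out of $M=\lceil2560(b+1)\gamma^{-2}\rceil$ buckets. For every row $i$ and bucket $a$, compute $\sum_{h(j)=a}\xi_jB_{ij}$. Compute also the $b$ partial sums over those $j$ in the bucket for which a given bit equals one. In all, this takes $M(b+1)$ products.

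Fix $(i,j)$. In each of the $b+1$ sums for bucket $h(j)$, the other columns contribute a term with mean zero and variance at most $16/M$. By Chebyshev's inequality, all these terms have modulus at most $\gamma/4$ with probability at least $9/10$. On that event, $\xi_j$ times the full sum is within $\gamma/4$ of $B_{ij}$. If also $|B_{ij}|>\gamma$, comparing the moduli of the partial sums with $\gamma/2$ reveals the bits of $j$.

Repeat this $O(\log(p/\beta))$ times, decoding one candidate from each bucket of each row. With probability at least $1-\beta$, every entry of modulus above $\gamma$ is a candidate, and the median estimate of every entry is accurate to $\gamma/4$. Keep the candidates with $i\le j$ whose median estimate has modulus at least $3\gamma/4$, and reflect them. Discarded entries have $|B_{ij}|\le\gamma$. Retained entries have $|B_{ij}|\ge\gamma/2$, so there are at most $64\gamma^{-2}$ in a row.
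\end{proof}

Each subroutine is needed only to a stated tolerance. The Chebyshev recurrence amplifies rounding errors by a polynomial factor, and Lemma \ref{lem:prox} can be run with the rounded ellipsoid method in rational arithmetic. The exponents of $p$ in our bounds are therefore the same for bit operations.

\section{Proof of the Nearly Linear Bounds}\label{app:linear}

\subsection{Fixed points from entrywise evaluations}

\begin{lemma}[Thresholded increments]\label{lem:increments}
Let $\F$ be any map that is $q$-Lipschitz in Frobenius norm. Let $U_0=A_{-1}=0$. For $0\le k<L$, suppose that $\|A_k-\F(U_k)\|_\infty\le\gamma$ and $U_{k+1}=U_k+\soft_{2\gamma}(A_k-A_{k-1})$. Then
\begin{align}
\|U_{k+1}-\F(U_k)\|_\infty&\le(2k+3)\gamma\;,\label{eq:track}\\
\|U_L-\F(U_L)\|_\infty&\le(2L+1)\gamma+q^L\|\F(0)\|_F\;.\label{eq:resid}
\end{align}
\end{lemma}

\begin{proof}
Each threshold moves an entry by at most $2\gamma$, and the differences $A_k-A_{k-1}$ telescope. Thus $\|U_{k+1}-A_k\|_\infty\le2(k+1)\gamma$, which gives (\ref{eq:track}).

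If $|e|\le2\gamma$, then $|\soft_{2\gamma}(x+e)|\le|x|$. Hence, entry by entry,
\[
|U_1-U_0|\le|\F(0)|\;,\qquad|U_{k+1}-U_k|\le|\F(U_k)-\F(U_{k-1})|\quad(k\ge1)\;.
\]
No error term appears, so $\|U_{k+1}-U_k\|_F\le q^k\|\F(0)\|_F$. In particular $\|\F(U_L)-\F(U_{L-1})\|_\infty\le q^L\|\F(0)\|_F$. Adding (\ref{eq:track}) with $k=L-1$ gives (\ref{eq:resid}).
\end{proof}

\subsection{Analysis of Algorithm \ref{alg}}

\begin{proposition}\label{prop:main}
Let $\|S\|_\infty\le1$ and $d=d(\lambda_1)$. With probability at least $1-1/p$, the iterate $U_L$ satisfies $\Theta[U_L]=\Theta_f(S+E)$ for some $\|E\|_\infty\le\delta$, and Algorithm \ref{alg} costs
\begin{equation}\label{eq:cost}
\tO\big(p\,\kappa^{20}N^5\,\delta^{-2}(d+\delta^{-2})^{3/2}(1+\sigma+\delta\sqrt d)\big)\;.
\end{equation}
\end{proposition}

\begin{proof}
Define
\[
D=d+1+64NL\gamma^{-2}\;,\quad R=16\kappa^2(\sigma+\sqrt N+\delta\sqrt D)\;,\quad\Lambda=1+R\sqrt D\;.
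\]
These do not depend on $\chi$. Choose $\chi$ and $P$ by Lemma \ref{lem:poly} for this $\Lambda$ and $\gamma$. In Step 2, apply Lemma \ref{lem:sketch} to each $P(\tilde\Theta_k^{(t)})$, with fresh randomness and $\beta=1/(pNL)$. We argue by induction on $k$, supposing that all earlier sketches have succeeded.

\emph{Sparsity.} Let $\mathcal A_k$ consist of the diagonal, the edges of $\G(\lambda_1)$ and the supports of $G_0,\ldots,G_{k-1}$. It has at most $D$ positions per row. If $U_k$ is supported on $\mathcal A_k$, then all its active positions lie in $\mathcal A_k$, and so does the support of $\tilde\Theta_k$. It follows that $A_k$ and $U_{k+1}$ are supported on $\mathcal A_{k+1}$.

\emph{Spectrum.} Put $x_k=\row{\Theta[U_k]}$, so that $x_0\le\sigma$. For $k\ge1$, the tuple $U_k$ has at most $D$ positions per row. By (\ref{eq:track}), it differs there from $\F(U_{k-1})$ by at most $\delta$. With (\ref{eq:rowprox}) and (\ref{eq:rowF}) this gives
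\[
x_k\le\row{\F(U_{k-1})}+\delta\sqrt D+\sigma\le qx_{k-1}+\sqrt N+\delta\sqrt D+\sigma\;.
\]
Hence $x_k\le R$. Every absolute row sum of $\Theta[U_k]^{(t)}$ is then at most $R\sqrt D$, and so $\opn{\tilde\Theta_k^{(t)}}_2\le\Lambda$.

\emph{Accuracy.} It follows that $P(\tilde\Theta_k^{(t)})$ is within $\gamma$ of $g(\tilde\Theta_k^{(t)})$ in spectral norm, and has norm at most $4$. Thus Lemma \ref{lem:sketch} applies, and on success Step 2 meets its tolerance. By Proposition \ref{prop:opt}(i),
\[
\|A_k-\F(U_k)\|_\infty\le\gamma/2+2\gamma/4=\gamma\;.
\]
This closes the induction. All $NL$ sketches succeed with probability at least $1-1/p$.

By the choice of $L$ and $\gamma$, each term on the right of (\ref{eq:resid}) is at most $\delta/8$. Proposition \ref{prop:opt}(ii) gives $\|E\|_\infty\le\delta$.

\emph{Cost.} One product with $P(\tilde\Theta_k^{(t)})$ costs $\tO(pD\Lambda)$. The total, including the proximal steps, is $\tO(LN\gamma^{-2}pD\Lambda+LpDN^4+\Lambda^2)$. Here $L=\tO(\kappa^2)$ and $\gamma^{-1}=\tO(\kappa^2/\delta)$, while
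\[
D=\tO\big(N\kappa^6(d+\delta^{-2})\big)\;,\qquad\Lambda=\tO\big(N\kappa^8(d+\delta^{-2})^{1/2}(1+\sigma+\delta\sqrt d)\big)\;.
\]
Substitution gives (\ref{eq:cost}).
\end{proof}

\subsection{Proof of Theorem \ref{thm:linear}}

For (a), Assumption \ref{ass:stable} and Proposition \ref{prop:opt}(iii) give $\Theta_f(S+E)=\hat\Theta(S+E)$. The cost follows from (\ref{eq:cost}) and $\sigma\le\sqrt{d+1}$.

For (b), put $d=d(\lambda_1/2)$ and $M=pN(d+1)$. Let $\mathcal E$ consist of the diagonal and the edges of $\G(\lambda_1/2)$. Take any $E$ with $\|E\|_\infty\le\delta\le\lambda_1/4$, and let $\Theta=\Theta_f(S+E)$. Since $r$ is positively homogeneous, pairing (\ref{eq:kkt}) with $\Theta$ gives
\[
\mu\|\Theta\|_F^2+r(\Theta)=\langle g(\Theta)-S-E,\Theta\rangle\;.
\]
We have $\|g(\Theta)\|_F\le3\sqrt M$. The entries of $S+E$ have modulus at most $2$ on $\mathcal E$ and at most $3\lambda_1/4$ elsewhere. Hence
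\[
\mu\|\Theta\|_F^2+\tfrac14\lambda_1\|\Theta_{\mathcal E^c}\|_1\le5\sqrt M\,\|\Theta\|_F\;.
\]
This gives $\|\Theta\|_F\le5\sqrt M/\mu$, and then $\|\Theta\|_1\le105M/(\mu\lambda_1)$. Taking $E=0$, the same bound holds for $\hat\Theta=\hat\Theta(S)=\Theta_f(S)$. By strong convexity,
\[
\mu\|\Theta-\hat\Theta\|_F^2\le\langle E,\hat\Theta-\Theta\rangle\le210\,\delta M/(\mu\lambda_1)\;.
\]
Now $\|\hat\Theta\|_F^2\ge pN$. The choice $\delta=\mu^2\lambda_1\epsilon^2/\{840(d+1)\}$ therefore gives $\|\Theta-\hat\Theta\|_F\le\frac\epsilon2\|\hat\Theta\|_F$. Apply Proposition \ref{prop:main} with this $\delta$ and final tolerance $\epsilon/2$. \qed

\subsection{Proof of Theorem \ref{thm:static}}

Let $\hat\Sigma=\hat\Theta(S)^{-1}$, so that $\opn{\hat\Sigma}_2\le1$. The optimality conditions give $\hat\Sigma_{ii}=S_{ii}$ and $|\hat\Sigma_{ij}-S_{ij}|\le\lambda_1$. Hence $|S^\circ_{ij}|\le|\hat\Sigma_{ij}|$ for all $i,j$. It follows that $\sigma\le1$ and $d(\lambda_1+\delta/2)\le4\delta^{-2}$.

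Define $S'$ by replacing each off-diagonal entry with $\lambda_1<|S_{ij}|\le\lambda_1+\delta/2$ by $\lambda_1\,\mathrm{sign}(S_{ij})$. This can be done as the entries are read. The screened graph of $S'$ at level $\lambda_1$ is the graph $\G(\lambda_1+\delta/2)$ of $S$, and $\sigma$ has not increased.

Apply Proposition \ref{prop:main} to $S'$ with tolerance $\delta/2$. The final proximal step is exact, so the output is $\Theta_f(S+E)$ with $\|E\|_\infty\le\delta$. By Assumption \ref{ass:stable} this equals $\hat\Theta(S+E)$. The cost (\ref{eq:cost}) is $\tO(p\kappa^{20}\delta^{-5})$. \qed

\section{Proof of the High-Precision Bounds}\label{app:exact}

\subsection{Proof of Theorem \ref{thm:exact}}

Put $\gamma=\epsilon/(128\kappa^2)$ and $L=\lceil16\kappa^2\log(64\kappa^2pN/\epsilon)\rceil$. Define
\[
D=d(\lambda_1/2)+1+64NL\lambda_1^{-2}\;,\quad R=16\kappa^2(\sigma+\sqrt N+1)\;,\quad\Lambda=1+R\sqrt D\;.
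\]
Let $P$ approximate $g$ to within $\gamma/\sqrt{pN}$ on $[-\Lambda,\Lambda]$. Start from $U_0=0$. At step $k$, compute $\tilde\Theta_k$ to accuracy $\gamma$ by Lemma \ref{lem:prox}, and form the dense tuple
\[
U_{k+1}=q\tilde\Theta_k+\tfrac14P(\tilde\Theta_k)
\]
column by column.

We show by induction that $\opn{\tilde\Theta_k^{(t)}}_2\le\Lambda$. For $k=0$ this follows from (\ref{eq:rowprox}). Given the bound at step $k$, we have $\|U_{k+1}-\F(U_k)\|_F\le2\gamma\le1$ and $\opn{P(\tilde\Theta_k^{(t)})}_2\le4$. Consider an off-diagonal position that lies outside $\G(\lambda_1/2)$ and is inactive for $U_k$. It can be active for $U_{k+1}$ only if $|P(\tilde\Theta_k^{(t)})_{ij}|>\lambda_1/2$ for some $t$. At most $64N\lambda_1^{-2}$ positions in a row have this property. So no row ever has more than $D$ active positions. Moreover, (\ref{eq:rowprox}) and (\ref{eq:rowF}) give
\[
\row{\Theta[U_{k+1}]}\le q\row{\Theta[U_k]}+\sqrt N+1+\sigma\;,
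\]
so these row norms stay below $R$. The spectral bound at step $k+1$ follows as before.

Let $U^*$ be the fixed point of $\F$. By Proposition \ref{prop:opt}, $\|U^*\|_F\le16\kappa^2pN$ and $\Theta[U^*]=\hat\Theta(S)$. Therefore
\[
\|\Theta[U_L]-\hat\Theta(S)\|_F\le\|U_L-U^*\|_F\le16\kappa^2(q^LpN+2\gamma)\le\epsilon/2\;.
\]
Return $\Theta[U_L]$ to accuracy $\epsilon/2$. The cost is $\tO(LNp^2D\Lambda+LpDN^4+\Lambda^2)$. Both $D$ and $\Lambda$ are $\tO\big((\kappa N)^{O(1)}\{d(\lambda_1/2)+\lambda_1^{-2}\}\big)$, which gives the result. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Suppose that such a solver exists. Taking entrywise medians of logarithmically many runs makes its failure probability negligible. We use $\lambda_1=1/10$ below. Halving the input and the penalty gives instances of the stated form. Fix $k\ge3$ and a directed graph with $m\ge2$ edges and no isolated vertices.

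\subsubsection*{From directed cycles to undirected walks}

Colour the vertices at random with $\mathbb Z_k$, and keep only the edges from a colour $a$ to the colour $a+1$ \citep{AYZ95}. A given $k$-cycle survives with probability at least $k^{-k}$, and every remaining closed walk of length $k$ is a cycle.

Put $h=\lceil\log_2m\rceil$. At each vertex attach a binary in-tree and a binary out-tree, with one leaf for each incoming or outgoing edge and all leaves at depth $h$. Let each edge now join its two leaves. The new directed graph has $O(mh)$ vertices and total degree at most $4$. Let $A$ be its adjacency matrix and $\ell=k(2h+1)$. A $k$-cycle has survived if and only if $\tr A^\ell>0$.

Let $Q_a$ be the cyclic shift on $a\ge3$ points, and put $H_a=A\otimes Q_a+A^\top\otimes Q_a^\top$. This is the adjacency matrix of a simple undirected graph of degree at most $4$. Expand $H_a^\ell$ into words in the two summands. A word contributes to the trace only if its net power of $Q_a$ is a multiple of $a$. For $a=\ell+1$ the net power must be $0$, while for $a=\ell$ it may also be $\pm\ell$. Hence
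\[
\frac{\tr H_\ell^\ell}{\ell}-\frac{\tr H_{\ell+1}^\ell}{\ell+1}=2\tr A^\ell\;.
\]
It remains to compute $\tr H^\ell$ when $H$ is the adjacency matrix of a graph with degree at most $4$ and $p=O_k(m\log^2m)$ vertices.

\subsubsection*{From walks to an inverse}

Let $1/\rho=100\,p\,4^{\ell+2}$. The numbers $\tr H^j$ are integers in $[0,p4^j]$. Therefore
\[
\rho^{-\ell}\tr(I-\rho H)^{-1}=\sum_{j\le\ell}\rho^{j-\ell}\tr H^j+e\;,\qquad0\le e\le1/8\;.
\]
Suppose that each diagonal entry of $(I-\rho H)^{-1}$ is known to within $\rho^{\ell+1}$. Rounding then gives the integer sum on the right. Its residue modulo $1/\rho$ is $\tr H^\ell$.

\subsubsection*{Running the solver in reverse}

Let $\Pi$ set to zero all entries of a matrix outside the diagonal and the edges of $H$. For symmetric $Z=\Pi Z$ with $\|Z\|_\infty\le2\rho$, define
\[
\Psi(Z)=\Pi\{(I+Z)^{-1}\}-I+Z=\Pi\sum_{j\ge2}(-Z)^j\;.
\]
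Here $\opn{Z}_\infty\le10\rho$. So $\Psi$ is Lipschitz in $\|\cdot\|_\infty$ with constant $\sum_{j\ge2}j(10\rho)^{j-1}\le1/4$. Put $Z^*=-\rho H$ and $C^*=\Pi\{(I+Z^*)^{-1}\}$. We need to approximate $C^*$.

Take any symmetric $C=\Pi C$ with $\|C-C^*\|_\infty\le\rho/4$. The equation $\Pi\{(I+Z)^{-1}\}=C$ is equivalent to
\begin{equation}\label{eq:reverse}
Z-Z^*=C^*-C+\Psi(Z)-\Psi(Z^*)\;.
\end{equation}
By the contraction principle it has a solution with $\|Z-Z^*\|_\infty\le\frac43\|C-C^*\|_\infty\le\rho/3$. This $Z$ is negative on every edge. At every off-diagonal non-edge, $(I+Z)^{-1}$ has modulus at most $\sum_{j\ge2}(10\rho)^j<1/10$. Thus $I+Z$ satisfies the optimality conditions of the graphical lasso with penalty $1/10$ and input
\[
S=C+H/10\;.
\]
This input is positive definite by diagonal dominance, and the eigenvalues of $I+Z$ lie in $[1/2,3/2]$.

One call to the solver therefore gives $Z$ to accuracy $\epsilon=\rho^{\ell+2}$. By (\ref{eq:reverse}), the update $C^+=C+Z-Z^*$ satisfies
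\[
\|C^+-C^*\|_\infty=\|\Psi(Z)-\Psi(Z^*)\|_\infty\le\tfrac13\|C-C^*\|_\infty\;.
\]
Using the solver's output on the support of $\Pi$, symmetrised and rounded to multiples of $\epsilon$, adds at most $2\epsilon$ to this error. Start from $C=I+\rho H$, whose error is $\|\Psi(Z^*)\|_\infty\le\rho/4$. After $O(\log(1/\epsilon))$ calls, the error is at most $4\epsilon\le\rho^{\ell+1}$.

Since $\log(1/\epsilon)=O_k(\log^2m)$, we detect $k$-cycles in time $O_k(m^{2-c/2})$ for every fixed $k$. This contradicts the hypothesis. \qed

\section{Proof of the Conditioning and Recovery Results}\label{app:stat}

\subsection{Proof of Proposition \ref{prop:dom}}

Consider the compact convex set $\mathcal B=\{\Theta:\opn{\env(\Theta-I)}_\infty\le1/4\}$. Its members have eigenvalues in $[3/4,5/4]$. On this set,
\[
\Theta+\Theta^{-1}-2I=\sum_{j\ge2}(I-\Theta)^j\;,
\]
and the envelope of the right-hand side has row sums at most $\sum_{j\ge2}4^{-j}=1/12$.

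Let $\Theta'=\prox_r(\Theta+\Theta^{-1}-S-E)$. The map $\prox_r$ commutes with adding $I$ to every window, so Lemma \ref{lem:env} applies to $\Theta'-I$. The entries of $S+E-B$ have modulus at most $\lambda_1$. They are absorbed by the threshold everywhere except on the diagonal. Hence
\[
\opn{\env(\Theta'-I)}_\infty\le1/12+1/12+\lambda_1\le1/4\;.
\]
By Brouwer's theorem the map $\Theta\mapsto\Theta'$ has a fixed point in $\mathcal B$. It satisfies $\Theta^{-1}-S-E\in\partial r(\Theta)$, so it is $\hat\Theta(S+E)$. \qed

\subsection{Proof of Theorem \ref{thm:stat}}

We use the deterministic part of the proof of Theorem 1 in \citet[Lemmas 4--6]{RWRY11}. Under the degree and norm bounds of Assumption \ref{ass:stat}, there are $c_0,C_0>0$, depending only on $\alpha$ and $K_0$, with the following property. If $\lambda_1\le c_0/d_0$ and a symmetric matrix $S'$ satisfies $\|S'-\Sigma_0\|_\infty\le\alpha\lambda_1/8$, then the graphical lasso solution for $S'$ is supported on $\mathcal M$ and is within $C_0\lambda_1$ of $\Theta_0$ in each entry.

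Choose $c\le\min\{c_0,1/2\}$ so small that $C_0\lambda_1d_0\le1$ and $(C_0+1)\lambda_1<\theta/4$. The solution just described then has eigenvalues in $[1,\kappa]$.

The products $X_i^{(u)}X_j^{(u)}$ are uniformly sub-exponential. By Bernstein's inequality and a union bound, $\|S-\mathbb ES\|_\infty\le\alpha\lambda_1/16$ with probability at least $1-1/p$, provided that $C$ is large. On this event $\|S\|_\infty\le1$. Each row of $\mathbb ES^{(t)}$ has Euclidean norm at most $1/2$, and so has at most $\lambda_1^{-2}$ entries of modulus above $\lambda_1/2$. Thus $d(\lambda_1)\le N\lambda_1^{-2}$. Proposition \ref{prop:main} now gives (iii). It also shows that $\tilde\Theta$ is within $\lambda_1$ of $\Theta=\Theta_f(S+E)$, where $\|E\|_\infty\le\delta$.

Let window $t$ lie inside block $k$. In (\ref{eq:kkt}), the fusion penalty contributes to this window a matrix $W$ with $\|W\|_\infty\le2\lambda_2$. So $\Theta^{(t)}$ solves the one-window problem with loss $f$ and input $S'=S^{(t)}+E^{(t)}+W$. Moreover,
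\[
\|S'-\Sigma_0^{(k)}\|_\infty\le\alpha\lambda_1\big(\tfrac1{16}+\tfrac1{32}+\tfrac1{32}\big)=\alpha\lambda_1/8\;.
\]
By the quoted result and Proposition \ref{prop:opt}(iii), $\Theta^{(t)}$ is the graphical lasso solution for $S'$. Consequently
\begin{equation}\label{eq:pure}
\|\tilde\Theta^{(t)}-\Theta_0^{(k)}\|_\infty<\theta/4\;.
\end{equation}
This argument requires nothing of the windows that straddle a changepoint.

Let $t_k$ be the window containing $\tau_k$, for $1\le k\le K$. These windows are at least four apart, and every other window lies inside a block. By (\ref{eq:pure}), each $t_k$ is flagged, and no window at distance two or more from all of them is flagged. This proves (i), and shows that each block contains an unflagged window. The rest of (ii) follows from (\ref{eq:pure}). \qed

\end{document}
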